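\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\MCal}{\mathcal{M}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\bf\LARGE Faster Geometry-Agnostic Equilibrium Computation:\\[\medskipamount]
Anchored Riemannian Gradient Descent\\[\medskipamount] and Optimal Sample Complexity}

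\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How quickly can a geodesically strongly monotone game be solved when nothing is assumed about the curvature of the action spaces? For a game with condition number $\kappa$ and gradient noise of variance $\sigma^2$, Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis proved that Riemannian gradient descent reaches gradient norm $\epsilon$ after $O(\kappa^2\log(1/\epsilon)+\kappa^6\sigma^2/\epsilon^2)$ gradient evaluations on any complete manifold. We improve both terms under the same assumptions, for a stronger criterion that also controls the distance to the equilibrium. We show that: (i) an explicit randomized method, built from exponential and logarithm maps, needs $O(\kappa^{3/2}\log(1/\epsilon)+\kappa^{5/2}\sigma^2/\epsilon^2)$ evaluations; (ii) an implicit variant lowers the noise term to $O(\kappa^2\sigma^2/\epsilon^2)$; (iii) for the stronger criterion, this noise term is optimal up to an absolute constant. The upper bounds hold for the last iterate, allow unbounded curvature of both signs, and do not require unique geodesics.
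\end{abstract}

\section{Introduction}
Many equilibrium problems in machine learning have actions that are subspaces, covariance matrices or other points of a curved space. Examples include robust matrix means and geometry-aware principal component analysis~\citep{Jordan22,Zhang23}. Such problems are usually nonmonotone in Euclidean coordinates, but can be monotone along the geodesics of a suitable Riemannian metric. The usual price of this change of viewpoint is that stepsizes and rates involve bounds on the sectional curvature.

\citet{Cai23} showed that this price can be avoided. Consider a game on a complete manifold whose gradient operator $F$ is geodesically $\mu$-strongly monotone and $\ell$-smooth. Write $\kappa=\ell/\mu$, and suppose that the initial point is within distance $B$ of the equilibrium $x^\star$. Their main result (Theorem~4.5) states that Riemannian gradient descent (RGD) with growing minibatches achieves $\EE\|F(x^T)\|\le\epsilon$ with
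\begin{equation}\label{eq:old}
O\left(\kappa^2\log\left(\frac{\ell B}{\epsilon}\right)+\frac{\kappa^6\sigma^2}{\epsilon^2}\right)
\end{equation}
gradient evaluations. Neither the method nor the bound refers to curvature, a property they call \emph{geometry-agnostic}. They ask whether it is compatible with a better, ideally linear, dependence on $\kappa$. We study two forms of this question. Can a method with explicit updates take fewer than $\kappa^2$ steps? And what is the right power of $\kappa$ in the noise term, which dominates at high accuracy?

\paragraph{Related works} Riemannian extragradient methods recover Euclidean rates up to factors that depend on curvature bounds and on the size of the domain~\citep{Zhang23,Jordan22,Hu24}. The same is true of the proximal methods of~\citet{Martinez23,Martinez24} on Hadamard manifolds. Apart from~\citet{Cai23}, the closest work is that of~\citet{Roux25}. For deterministic min-max problems on Hadamard manifolds, they obtain $\widetilde O(\kappa)$ gradient evaluations with only a logarithmic dependence on curvature. That bound requires solving subproblems which may be computationally hard, and their explicit implementation has a polynomial dependence on curvature. For general games on arbitrary complete manifolds, Eq.~\eqref{eq:old} is the best geometry-agnostic bound that we know in the literature. On the negative side,~\citet{Hamilton21} showed that noisy gradients preclude acceleration in the hyperbolic plane. Our lower bound adapts their packing argument.

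\paragraph{Contributions} We measure the quality of a joint action by
\begin{equation}\label{eq:err}
\Err(x)=\|F(x)\|^2+\mu\ell\,d(x,x^\star)^2 .
\end{equation}
The guarantee $\EE[\Err(x)]\le\epsilon^2$ implies $\EE\|F(x)\|\le\epsilon$. It also bounds the expected distance to $x^\star$ by $\epsilon/\sqrt{\mu\ell}$, which is $\sqrt\kappa$ times smaller than what follows from the gradient norm. Our results for this guarantee are as follows.
\begin{enumerate}
\item Anchored Riemannian gradient descent (ARGD) needs $O(\kappa^{3/2}\log(2\ell B/\epsilon)+\kappa^{5/2}\sigma^2/\epsilon^2)$ gradient evaluations (Theorem~\ref{thm:explicit}). It uses $O(\kappa^{3/2}\log(2\ell B/\epsilon))$ exponential and logarithm maps in total and solves no subproblem.
\item Implicit Riemannian gradient descent (IRGD) reduces the noise term to $O(\kappa^2\sigma^2/\epsilon^2)$, a factor $\kappa^4$ below Eq.~\eqref{eq:old} (Theorem~\ref{thm:implicit}).
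\item Every algorithm needs $\Omega(\kappa^2\sigma^2/\epsilon^2)$ evaluations in the worst case, even with full knowledge of the manifold (Theorem~\ref{thm:lower}). In particular, the optimal geometry-agnostic noise term for reaching distance $\epsilon_d$ is $\Theta(\kappa\sigma^2/(\mu\epsilon_d)^2)$.
\end{enumerate}
Both methods compute a tentative point and then move to a \emph{random} point of a shortest geodesic leading to it. The analysis replaces curvature comparison by the contraction of the flow $\dot x=-F(x)$. Sliding a path along this flow produces an error term, but a large error forces a shortcut for the trajectory that starts at the next iterate. Our Lyapunov function records this shortcut, and the next shortest geodesic collects it.

Several ingredients have Euclidean origins. Anchoring is due to~\citet{Halpern67} and was applied to gradient descent ascent by~\citet{Ryu19}. Interpolating toward the output of an inner loop follows~\citet{Mann53} and the Lookahead method~\citep{Lookahead19}. Random points on segments are used in nonsmooth optimization by~\citet{Zhang20}. The action integral in our proofs is modeled on De Giorgi's energy-dissipation principle~\citep[see][]{Ambrosio08}.

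\paragraph{Organization} Section~\ref{sec:prelims} fixes the geometric notation. Section~\ref{sec:games} states the assumptions and four properties of monotone games, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:results} contains the algorithms and their analysis, Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclu} lists what remains open.

\section{Preliminaries}\label{sec:prelims}
All manifolds are smooth, finite-dimensional, connected, complete and without boundary; see~\citet{Petersen16} for background. We write $d$ for the distance and $\Gamma$ for parallel transport along the geodesic under discussion, and we omit base points from norms and inner products. Geodesics have constant speed and need not be minimizing. By the Hopf--Rinow theorem, for all $x,y$ there is a vector $\Log_x(y)\in T_x\MCal$ of norm $d(x,y)$ with $\Exp_x(\Log_x(y))=y$. Whenever such a vector, or a minimizer in an algorithm, is not unique, any measurable choice will do.

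A Lipschitz curve $\zeta:[\tau_0,\tau_1]\to\MCal$ satisfies
\begin{equation}\label{eq:energy}
d(\zeta(\tau_0),\zeta(\tau_1))^2\le(\tau_1-\tau_0)\int_{\tau_0}^{\tau_1}\|\dot\zeta\|^2,
\end{equation}
with equality for a minimizing geodesic. Hence minimizing geodesics have the least \emph{energy} $\int\|\dot\zeta\|^2$ among curves with the same endpoints and parameter interval. On a product manifold, squared distances add, and $\Exp$, $\Log$ and $\Gamma$ act factor by factor.

\section{Geodesically Monotone Games}\label{sec:games}
There are $N$ players. Player $i$ chooses $x_i\in\MCal_i$ and has a loss $L_i$ on $\MCal=\prod_i\MCal_i$ that is differentiable in $x_i$. The gradient operator is $F=(\grad_{x_1}L_1,\dots,\grad_{x_N}L_N)$. Throughout, we work in the setting of~\citet[Assumption~4.1]{Cai23}.

\begin{assumption}\label{as:main}
The following hold with known parameters $0<\mu\le\ell$, $\sigma\ge0$ and $B>0$.
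\begin{enumerate}
\item The game is geodesically $\mu$-strongly monotone and $\ell$-smooth: for every geodesic $\gamma:[0,1]\to\MCal$,
\[
\langle\Gamma F(\gamma(1))-F(\gamma(0)),\dot\gamma(0)\rangle\ge\mu\|\dot\gamma\|^2,\qquad
\|\Gamma F(\gamma(1))-F(\gamma(0))\|\le\ell\|\dot\gamma\|.
\]
\item A gradient evaluation at $x$ returns $g\in T_x\MCal$ with $\EE[g]=F(x)$ and $\EE\|g-F(x)\|^2\le\sigma^2$, conditionally on the past.
\item The initial point satisfies $d(x^0,x^\star)\le B$, where $x^\star$ is the Nash equilibrium.
\end{enumerate}
\end{assumption}
In particular, the function $\|F\|$ is $\ell$-Lipschitz, and the mean of $m$ evaluations has mean squared error at most $\sigma^2/m$. The Nash equilibria are exactly the zeros of $F$~\citep[Theorem~3.3]{Cai23}. The next lemma is a standard fact of contraction theory~\citep[cf.][]{Simpson14}.

\begin{lemma}\label{lem:flow}
The flow $\phi_\tau$ of $-F$ is defined for all $\tau\in\br$, and $F$ has a unique zero $x^\star$. For $\tau\ge0$,
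\[
\exp(-\ell\tau)\,d(x,y)\le d(\phi_\tau(x),\phi_\tau(y))\le\exp(-\mu\tau)\,d(x,y),\qquad
\|F(\phi_\tau(x))\|\le\exp(-\mu\tau)\|F(x)\|.
\]
\end{lemma}
We use the flow over the horizon $\eta=\lambda/\ell$, where $\lambda$ is a small absolute constant. A second absolute constant $\omega$ appears in the Lyapunov function. So that every inequality can be checked, we fix
\[
\lambda=10^{-16},\qquad\omega=10^{-4}.
\]
These values are not optimized and are not meant for practical use.

\begin{definition}
A \emph{timed path} is a Lipschitz curve $\zeta$ in $\MCal$ together with a real Lipschitz function $\theta$, its \emph{clock}, on the same compact interval. Its \emph{defect} is $e_\zeta=\dot\zeta+\dot\theta F(\zeta)$. If no clock is named, it is $\theta(\tau)=\tau$.
\end{definition}
With the default clock, the defect vanishes exactly on flow lines, and
\begin{equation}\label{eq:square}
\|\dot\zeta\|^2+2\langle F(\zeta),e_\zeta\rangle=\|F(\zeta)\|^2+\|e_\zeta\|^2 .
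\end{equation}
The next lemma describes what happens when each point of a timed path is moved to a later time.

\begin{lemma}\label{lem:push}
Let $(\zeta,\theta)$ be a timed path, and let $\theta'$ be Lipschitz with $0\le\theta'-\theta\le\eta$. Give $\zeta'=\phi_{\theta'-\theta}(\zeta)$ the clock $\theta'$. Then almost everywhere, for all $\alpha_1,\alpha_2\in\br$,
\[
\exp(-\lambda)\|\alpha_1e_\zeta+\alpha_2F(\zeta)\|\le\|\alpha_1e_{\zeta'}+\alpha_2F(\zeta')\|\le\|\alpha_1e_\zeta+\alpha_2F(\zeta)\|.
\]
In particular, for the default clock and $0\le\tau_1-\tau_0\le\eta$,
\begin{equation}\label{eq:track}
d\big(\zeta(\tau_1),\phi_{\tau_1-\tau_0}(\zeta(\tau_0))\big)\le\int_{\tau_0}^{\tau_1}\|e_\zeta\|.
\end{equation}
\end{lemma}
Along a geodesic, $\|F\|^2$ can grow only by the squared defect. This is a reformulation of the mechanism behind the descent lemma of~\citet{Cai23}.

\begin{lemma}\label{lem:geo}
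Let $\gamma:[0,\tau_1]\to\MCal$ be a geodesic with $\tau_1\le\eta$. Then $\|e_\gamma\|$ is $\ell\|\dot\gamma\|$-Lipschitz, and
\[
\delta_\gamma(\tau)=\|F(\gamma(0))\|^2-\|F(\gamma(\tau))\|^2+\|e_\gamma(\tau)\|^2
\]
is nondecreasing, with $\delta_\gamma(\tau)\ge\mu\tau\|F(\gamma(0))\|^2\ge0$.
\end{lemma}
Finally, near any point, $F$ is close to the gradient of a function of the type introduced by~\citet{Nikaido55}. This is the only place where the analysis uses that $F$ comes from a game. The algorithms never evaluate these functions.

\begin{lemma}\label{lem:pot}
For $z\in\MCal$, let $f_z(y)=\sum_i\big(L_i(y_i,z_{-i})-L_i(z)\big)$. For all $y\in\MCal$ and $u\in T_z\MCal$,
\[
\|\grad f_z(y)-F(y)\|\le2\ell\,d(z,y),\qquad|f_z(\Exp_z(u))-\langle F(z),u\rangle|\le\tfrac\ell2\|u\|^2.
\]
\end{lemma}

\section{Improved Geometry-Agnostic Convergence Rates}\label{sec:results}
We first analyze the interpolation step that the two algorithms share. We then show how each of them produces a suitable tentative point.

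\subsection{Random Geodesic Interpolation}
Define the \emph{shortcut} $D$ and the Lyapunov function $\Psi$ by
\[
D(x)=\|F(x)\|^2-\frac{d(x,\phi_{7\eta/8}(x))^2}{(7\eta/8)^2},\qquad\Psi(x)=\Err(x)-\omega D(x).
\]
The flow line from $x$ has speed at most $\|F(x)\|$. Hence $0\le D\le\|F\|^2$ and $\frac12\Err\le\Psi\le\Err$.

Fix a current point $x$ and a tentative point $y$, and write $a=\|F(x)\|$ and $\bar x=\phi_\eta(x)$. Let
\[
c(\tau)=\Exp_x\big(\tfrac\tau\eta\Log_x(y)\big),\qquad0\le\tau\le\eta .
\]
The next iterate is $c(s)$, where $s$ is uniform on $[\eta/4,\eta]$. Writing $\avg$ for the mean over $[0,\eta]$, we define the nonnegative quantities
\[
K=\avg\|e_c\|^2,\qquad\Delta=\EE_s[\delta_c(s)],\qquad D_+=\EE_s[D(c(s))],\qquad\Lambda=K+\Delta+D_+ .
\]
A \emph{route} is a timed path $(\zeta,\theta):[0,\eta]\to\MCal\times[0,\eta]$ that starts at $(x,0)$ and ends at $(y,\eta)$. Its clock need not be monotone. For a route, set
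\[
W(\zeta)=2\avg\langle F(\zeta),e_\zeta\rangle,\qquad
S(\zeta)=\avg\Big(\|e_\zeta\|^2+\big(\|F(\zeta)\|^2-a^2\big)_+\Big).
\]
The geodesic $c$ is a route, and $S(c)\le2K$ by Lemma~\ref{lem:geo}. Our key lemma says that $W$ is almost independent of the route.

\begin{lemma}\label{lem:circ}
For every route $\zeta$ and every $z\in\MCal$,
\[
\left|W(\zeta)-\tfrac2\eta\big(f_z(y)-f_z(\bar x)\big)\right|\le300\sqrt\lambda\,\big(S(\zeta)+\Lambda\big)+2\lambda\,\frac{d(z,\bar x)^2}{\eta^2}.
\]
\end{lemma}
\begin{proof}
Write $S=S(\zeta)$. Move $\zeta$ and $c$ to the constant clock $\eta$, that is, put
\[
b(\tau)=\phi_{\eta-\theta(\tau)}(\zeta(\tau)),\qquad b_c(\tau)=\phi_{\eta-\tau}(c(\tau)).
\]
Both curves go from $\bar x$ to $y$, and their defects are their velocities. Lemmas~\ref{lem:push} and~\ref{lem:geo} give
\begin{equation}\label{eq:b}
\avg\|\dot b\|^2\le S,\qquad\avg\|\dot b_c\|^2\le K,\qquad\avg\|F(b_c)\|^2\le\avg\|F(c)\|^2\le a^2+K.
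\end{equation}

\emph{Step 1: integrating along $b$.} Let $l(\tau)$ be the length of $b|_{[0,\tau]}$, so that $l(\eta)^2\le\eta^2S$. By Lemma~\ref{lem:pot},
\[
\left|f_z(y)-f_z(\bar x)-\int_0^\eta\langle F(b),\dot b\rangle\right|\le2\ell\int_0^\eta\big(d(z,\bar x)+l\big)\,\dot l\le\ell\,d(z,\bar x)^2+2\ell\,l(\eta)^2 .
\]
Multiplying by $2/\eta$ gives
\begin{equation}\label{eq:step1}
\left|\tfrac2\eta\big(f_z(y)-f_z(\bar x)\big)-2\avg\langle F(b),\dot b\rangle\right|\le2\lambda\,\frac{d(z,\bar x)^2}{\eta^2}+4\lambda S.
\end{equation}

\emph{Step 2: comparing $b$ with $\zeta$.} By Lemma~\ref{lem:push}, at almost every time the quadratic form
\[
(\alpha_1,\alpha_2)\mapsto\|\alpha_1e_\zeta+\alpha_2F(\zeta)\|^2-\|\alpha_1\dot b+\alpha_2F(b)\|^2
\]
is positive semidefinite, and its value at $(1,0)$ is at most $2\lambda\|e_\zeta\|^2$. Evaluating it at $(\lambda^{-1/4},\pm\lambda^{1/4})$ shows that
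\[
2\big|\langle F(\zeta),e_\zeta\rangle-\langle F(b),\dot b\rangle\big|\le2\sqrt\lambda\,\|e_\zeta\|^2+\sqrt\lambda\,\big(\|F(\zeta)\|^2-\|F(b)\|^2\big).
\]
Averaging over time, we obtain
\begin{equation}\label{eq:step2}
\big|W(\zeta)-2\avg\langle F(b),\dot b\rangle\big|\le\sqrt\lambda\,\big(2S+a^2-\avg\|F(b)\|^2\big).
\end{equation}

\emph{Step 3: if $F$ is small on $b$, the next iterate has a shortcut.} Fix $s\in[\eta/4,\eta]$ and let $w=c(s)$. Following $b$ and then $b_c$ backward gives a closed curve through $b_c(s)=\phi_{\eta-s}(w)$. Start it at this point and run it $16$ times faster, to obtain a loop $\chi$ on $[0,\eta/8]$. Orient $\chi$ so that $\int\langle F(\chi),\dot\chi\rangle\ge0$.

We join $w$ to $\phi_{7\eta/8}(w)$ in three stages:
\begin{itemize}
\item follow the flow for time $\eta-s$, arriving at $\chi(0)$;
\item follow $\tau\mapsto\phi_\tau(\chi(\tau))$ for time $\eta/8$, arriving at $\phi_{9\eta/8-s}(w)$;
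\item follow the flow for time $s-\eta/4$.
\end{itemize}
The first and last stages lie on the flow line from $w$. Together they last $3\eta/4$, and their speed is at most $\|F(w)\|$. In the second stage the speed is at most $\|\dot\chi-F(\chi)\|$, by Lemma~\ref{lem:push} with the clocks $0$ and $\tau$ and with $(\alpha_1,\alpha_2)=(1,-1)$. By Eq.~\eqref{eq:energy}, Eq.~\eqref{eq:b} and the choice of orientation,
\[
\|F(w)\|^2-D(w)\le\tfrac67\|F(w)\|^2+\tfrac17\Big(\tfrac12\avg\|F(b)\|^2+\tfrac12(a^2+K)+128(S+K)\Big).
\]
We rearrange, use $\|F(w)\|^2\ge a^2-\delta_c(s)$, and take the expectation over $s$. This gives
\begin{equation}\label{eq:step3}
a^2-\avg\|F(b)\|^2\le2\Delta+14D_++256S+257K .
\end{equation}
The lemma follows from Eqs.~\eqref{eq:step1}--\eqref{eq:step3}.
\end{proof}

Define the \emph{action} of the tentative point by
\[
A=\frac{d(x,y)^2}{\eta^2}+W(c).
\]
An upper bound on the action is all that descent requires.

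\begin{lemma}\label{lem:descent}
Suppose that, for some $r\ge0$,
\begin{equation}\label{eq:hyp}
A\le a^2-2\omega D(x)+\omega\Lambda+r .
\end{equation}
Then
\[
\EE_s[\Psi(c(s))]+\frac{d(y,\bar x)^2}{16\eta^2}\le\Psi(x)-\frac{\mu\eta}8\Err(x)+r .
\]
\end{lemma}
\begin{proof}
Since $c$ has speed $d(x,y)/\eta$, Eq.~\eqref{eq:square} gives
\[
A=\avg\big(\|F(c)\|^2+\|e_c\|^2\big)=a^2-\avg\delta_c+2K\ge a^2-\Delta+2K,
\]
where the last step uses that $\delta_c$ is nondecreasing. Thus Eq.~\eqref{eq:hyp} implies
\begin{equation}\label{eq:d1}
2K+2\omega D(x)\le\Delta+\omega(K+\Delta+D_+)+r .
\end{equation}
The density of $s$ is at most $4/(3\eta)$, so
\begin{equation}\label{eq:d2}
\EE_s\|F(c(s))\|^2=a^2-\Delta+\EE_s\|e_c(s)\|^2\le a^2-\Delta+\tfrac43K .
\end{equation}
Add $\frac34$ times Eq.~\eqref{eq:d1} to Eq.~\eqref{eq:d2}. Since $\frac16-\frac{3\omega}4\ge\frac18$ and $\frac{1-3\omega}4\ge\frac15$, we obtain
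\begin{equation}\label{eq:d3}
\EE_s\|F(c(s))\|^2-\omega D_++\tfrac18K\le a^2-\omega D(x)-\tfrac15\Delta+r\le a^2-\omega D(x)-\tfrac{\mu\eta}8a^2+r .
\end{equation}
Here we used $\Delta\ge\mu a^2\,\EE[s]=\frac58\mu\eta a^2$, from Lemma~\ref{lem:geo}.

Next we bound the distance to $x^\star$. Let $q=1-\mu\eta/8\ge\exp(-\mu\eta/4)$. Eq.~\eqref{eq:track} and Lemma~\ref{lem:flow} give $d(c(s),x^\star)\le q\,d(x,x^\star)+\eta\sqrt K$. By convexity of the square,
\begin{equation}\label{eq:d4}
\mu\ell\,d(c(s),x^\star)^2\le q\,\mu\ell\,d(x,x^\star)^2+\frac{\mu\ell\eta^2K}{1-q}=q\,\mu\ell\,d(x,x^\star)^2+8\lambda K .
\end{equation}
Now add Eq.~\eqref{eq:d3} and the expectation of Eq.~\eqref{eq:d4}. The claim follows because $8\lambda\le\frac1{16}$ and, by Eq.~\eqref{eq:track}, $d(y,\bar x)^2\le\eta^2K$.
\end{proof}

Like the method of~\citet{Cai23}, both algorithms use geometrically growing minibatches. We set
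\begin{equation}\label{eq:batch}
\beta=\frac{\mu\eta}{16}=\frac\lambda{16\kappa},\qquad
m_t=1+\left\lfloor\frac{4\sigma^2}{\lambda\beta\ell^2B^2}\left(1-\frac\beta2\right)^{-t}\right\rfloor .
\end{equation}

\begin{lemma}\label{lem:recursion}
Suppose that $\EE[\Psi(x^{t+1})]\le(1-\beta)\EE[\Psi(x^t)]+4\sigma^2/(\lambda m_t)$ for all $t\ge0$. Then
\begin{equation}\label{eq:rate}
\EE[\Err(x^t)]\le4\ell^2B^2(1-\beta/2)^t\qquad\text{for all }t\ge0.
\end{equation}
For $0<\epsilon\le\ell B$, let $T_\epsilon$ be the first $t$ at which the right-hand side is at most $\epsilon^2$. Then $T_\epsilon=O(\kappa\log(2\ell B/\epsilon))$ and $\sum_{t<T_\epsilon}m_t\le T_\epsilon+O(\kappa^2\sigma^2/\epsilon^2)$.
\end{lemma}
\begin{proof}
We have $\Psi(x^0)\le\Err(x^0)\le2\ell^2B^2$ and $4\sigma^2/(\lambda m_t)\le\beta\ell^2B^2(1-\beta/2)^t$. Induction gives $\EE[\Psi(x^t)]\le2\ell^2B^2(1-\beta/2)^t$. This proves Eq.~\eqref{eq:rate} and the bound on $T_\epsilon$. By minimality, $(1-\beta/2)^{-(T_\epsilon-1)}\le4\ell^2B^2/\epsilon^2$. Summing the geometric series gives $\sum_{t<T_\epsilon}m_t\le T_\epsilon+32\sigma^2/(\lambda\beta^2\epsilon^2)$.
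\end{proof}

\subsection{Anchored Riemannian Gradient Descent}
A round of Algorithm~\ref{alg:ARGD} takes $\lceil\sqrt\kappa\rceil$ gradient steps and retreats toward the anchor $x^t$ after each of them. The stepsize is of order $1/(\ell\sqrt\kappa)$, compared with $1/(\ell\kappa)$ for RGD.

\begin{algorithm}[ht]
\caption{Anchored Riemannian Gradient Descent (ARGD)}\label{alg:ARGD}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$, number of rounds $T$, $n=\lceil\sqrt\kappa\rceil$, $h=\eta/(n+2)$, and $m_t$ from Eq.~\eqref{eq:batch}.
\FOR{$t=0,\dots,T-1$}
\STATE $y_0\gets x^t$.
\FOR{$k=0,\dots,n-1$}
\STATE $g_k\gets$ mean of $m_t$ gradient evaluations at $y_k$.
\STATE $w_k\gets\Exp_{y_k}(-3h\,g_k)$ and $y_{k+1}\gets\Exp_{x^t}\big(\frac{k+1}{k+3}\Log_{x^t}(w_k)\big)$.
\ENDFOR
\STATE $x^{t+1}\gets\Exp_{x^t}\big(U_t\Log_{x^t}(w_{n-1})\big)$, with $U_t$ drawn independently and uniformly from $[\frac14,1]$.
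\ENDFOR
\STATE \textbf{Return:} $x^T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:explicit}
Consider one round of Algorithm~\ref{alg:ARGD}, with $x=x^t$, $y=w_{n-1}$ and $\xi_k=\|g_k-F(y_k)\|$. For every realization of the noise, Eq.~\eqref{eq:hyp} holds with
\[
r=\frac{\mu\eta}{16}a^2+\frac{1506}n\sum_{k=0}^{n-1}\xi_k^2 .
\]
\end{lemma}
\begin{proof}
We build two routes from the inner loop and compare each of them with $c$. For $0\le k<n$, define the geodesics
\begin{align*}
p_k(\tau)&=\Exp_{y_k}\big(-(\tau-kh)g_k\big),&&kh\le\tau\le(k+3)h,\\
c_k(\tau)&=\Exp_x\big(\tfrac{\tau}{(k+3)h}\Log_x(w_k)\big),&&0\le\tau\le(k+3)h.
\end{align*}
For $1\le k<n$, let $q_k$ be the restriction of $c_{k-1}$ to $[kh,(k+2)h]$. Both $p_k$ and $q_k$ start from $y_k$ at time $kh$. The arc $p_k$ is the gradient step to $w_k$. The arc $q_k$ ends at $w_{k-1}$ and is the part of $c_{k-1}$ removed by the retreat. Put $\rho_0=0$, $\rho_k=\|e_{q_k}(kh)\|$ for $k\ge1$, and
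\[
\nu_k=\xi_k+\ell h(a+\rho_k),\qquad G=\frac h\eta\sum_{k=0}^{n-1}\rho_k^2,\qquad\Xi=\frac h\eta\sum_{k=0}^{n-1}\nu_k^2,\qquad X(\cdot)=\|F(\cdot)\|^2-a^2 .
\]

\emph{Step 1: estimates on the arcs.} Lemma~\ref{lem:geo}, applied to $c_{k-1}$, gives $X(q_k)\le\|e_{q_k}\|^2$. In particular $X(y_k)\le\rho_k^2$, which also holds for $k=0$. Hence $\|\dot p_k\|\le a+\rho_k+\xi_k$ and $\|\dot q_k\|\le a+2\rho_k$. Since $\|e_{p_k}(kh)\|=\xi_k$ and $3\ell h\le1$, Lemma~\ref{lem:geo} yields, along the whole of these arcs,
\begin{equation}\label{eq:arcs}
\|e_{p_k}\|\le3\nu_k,\qquad X(p_k)\le\rho_k^2+9\nu_k^2,\qquad\big|\|e_{q_k}\|-\rho_k\big|\le4\nu_k .
\end{equation}
By Young's inequality, the last bound implies
\begin{equation}\label{eq:eq}
\tfrac34\rho_k^2-48\nu_k^2\le\|e_{q_k}\|^2\le2\rho_k^2+32\nu_k^2 .
\end{equation}
On their common interval $[kh,(k+2)h]$, both arcs stay close to the flow line from $y_k$. Indeed, Eq.~\eqref{eq:track} gives $d(p_k(\tau),q_k(\tau))\le2h(\rho_k+7\nu_k)$. Moreover, $\ell h\|F(p_k)\|\le\ell h(a+\rho_k+3\nu_k)\le2\nu_k$. On this interval we therefore have
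\begin{equation}\label{eq:fork}
X(p_k)-X(q_k)\le2\|F(p_k)\|\,\ell\,d(p_k,q_k)\le8\nu_k(\rho_k+7\nu_k)\le\tfrac18\rho_k^2+184\nu_k^2 .
\end{equation}

\emph{Step 2: the first route.} Traverse $p_0$, then $q_1$ backward, then $p_1$, then $q_2$ backward, and so on, ending with $p_{n-1}$. The clock is the parameter of the current arc, so it runs backward on the arcs $q_k$, where the defect is $-e_{q_k}$. This timed path goes from $(x,0)$ to $(y,\eta)$. Its parameter interval has length $(5n-2)h\in[\eta,5\eta]$. Rescale this interval linearly to $[0,\eta]$ to obtain a route $(\zeta,\theta)$.

Rescaling preserves $\int\langle F,e\rangle$, multiplies $\int\|e\|^2$ by at most $5$, and does not increase $\int X_+$. Before rescaling, Step~1 bounds the last two integrals by $\eta(4G+91\Xi)$ and $\eta(7G+91\Xi)$. Hence
\begin{equation}\label{eq:Szeta}
S(\zeta)\le30G+600\Xi .
\end{equation}
For $k\ge1$, the energy of the minimizing geodesic $c_k$ is at most that of $c_{k-1}|_{[0,kh]}$ followed by $p_k$. That is,
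\[
\int\|\dot c_k\|^2\le\int\|\dot c_{k-1}\|^2-\int\|\dot q_k\|^2+\int\|\dot p_k\|^2 ,
\]
where each integral is over the domain of its curve. Likewise $\int\|\dot c_0\|^2\le\int\|\dot p_0\|^2$. We sum these inequalities, note that $c_{n-1}=c$, add $\eta W(\zeta)$, and apply Eq.~\eqref{eq:square} on each arc. Since $3nh-2(n-1)h=\eta$, the result is
\[
\frac{d(x,y)^2}\eta+\eta W(\zeta)-\eta a^2\le\sum_{k=0}^{n-1}\int\big(X(p_k)+\|e_{p_k}\|^2\big)-\sum_{k=1}^{n-1}\int\big(X(q_k)+\|e_{q_k}\|^2\big).
\]
By Eqs.~\eqref{eq:arcs}--\eqref{eq:fork}, the two terms with index $k\ge1$ contribute at most
\[
2h\big(\tfrac18\rho_k^2+184\nu_k^2\big)+h\big(\rho_k^2+9\nu_k^2\big)+27h\nu_k^2-2h\big(\tfrac34\rho_k^2-48\nu_k^2\big)=h\big(-\tfrac14\rho_k^2+500\nu_k^2\big).
\]
The term with $k=0$ contributes at most $54h\nu_0^2$. We conclude that
\begin{equation}\label{eq:route1}
\frac{d(x,y)^2}{\eta^2}+W(\zeta)\le a^2-\tfrac14G+500\Xi .
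\end{equation}

\emph{Step 3: the second route.} This route collects the shortcut $D(x)$. Read from its end and before rescaling, the clock of the first route alternately falls by $3h$ and rises by $2h$, at unit rate. At every moment it has thus fallen by at least one fifth of the elapsed parameter. After rescaling we still have $\eta-\theta(\tau)\ge(\eta-\tau)/5$. It follows that $\theta(8\tau-7\eta)\le\tau$ for $\tau\in[7\eta/8,\eta]$. Define a route with the default clock by
\[
\zeta'(\tau)=\begin{cases}\phi_\tau(x),&0\le\tau\le7\eta/8,\\[2pt]
\phi_{\tau-\theta(8\tau-7\eta)}\big(\zeta(8\tau-7\eta)\big),&7\eta/8\le\tau\le\eta .\end{cases}
\]
On the first piece, $e_{\zeta'}=0$ and $X(\zeta')\le0$. The second piece is $\zeta$, run $8$ times faster and moved to a later clock. Lemma~\ref{lem:push} and Eq.~\eqref{eq:Szeta} give
\[
S(\zeta')\le8S(\zeta)\le240G+4800\Xi .
\]
To bound $d(x,y)$, replace the first piece by a minimizing geodesic, whose squared speed is $a^2-D(x)$. By Eqs.~\eqref{eq:energy} and~\eqref{eq:square},
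\begin{align}
\frac{d(x,y)^2}{\eta^2}+W(\zeta')&\le\tfrac78\big(a^2-D(x)\big)+\frac1\eta\int_{7\eta/8}^\eta\big(\|F(\zeta')\|^2+\|e_{\zeta'}\|^2\big)\nonumber\\
&\le a^2-\tfrac78D(x)+240G+4800\Xi .\label{eq:route2}
\end{align}

\emph{Step 4: combining the routes.} Apply Lemma~\ref{lem:circ} with $z=\bar x$ to $c$, $\zeta$ and $\zeta'$. Since $S(c)\le2\Lambda$, both $|W(c)-W(\zeta)|$ and $|W(c)-W(\zeta')|$ are at most $300\sqrt\lambda\,(240G+4800\Xi+4\Lambda)$. Take $1-3\omega$ times Eq.~\eqref{eq:route1} plus $3\omega$ times Eq.~\eqref{eq:route2}. With $\omega=10^{-4}$ and $\sqrt\lambda=10^{-8}$, this yields
\[
A\le a^2-2\omega D(x)+\omega\Lambda-\tfrac16G+502\,\Xi .
\]
Finally, $\Xi\le\frac3n\sum_k\xi_k^2+3\ell^2h^2(a^2+G)$. The choice $n\ge\sqrt\kappa$ gives $\ell^2h^2\le\lambda^2/\kappa=\lambda\mu\eta$, and so $1506\,\ell^2h^2\le\mu\eta/16\le\frac16$. The terms in $G$ therefore have a nonpositive sum, and Eq.~\eqref{eq:hyp} holds with the stated $r$.
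\end{proof}

\begin{theorem}\label{thm:explicit}
Under Assumption~\ref{as:main}, the iterates of Algorithm~\ref{alg:ARGD} satisfy Eq.~\eqref{eq:rate}. For $0<\epsilon\le\ell B$ and $T=T_\epsilon$, the last iterate satisfies
\[
\EE\big[\|F(x^T)\|^2+\mu\ell\,d(x^T,x^\star)^2\big]\le\epsilon^2 ,
\]
and the number of gradient evaluations is
\[
O\left(\kappa^{3/2}\log\left(\frac{2\ell B}\epsilon\right)+\frac{\kappa^{5/2}\sigma^2}{\epsilon^2}\right).
\]
The number of calls to $\Exp$ and $\Log$ is $O(\kappa^{3/2}\log(2\ell B/\epsilon))$. All implied constants are absolute.
\end{theorem}
\begin{proof}
We have $\EE[\xi_k^2]\le\sigma^2/m_t$, and $U_t$ is independent of the inner loop. Lemmas~\ref{lem:descent} and~\ref{lem:explicit}, together with $a^2\le\Err(x^t)$, give
\[
\EE[\Psi(x^{t+1})]\le\EE[\Psi(x^t)]-\beta\,\EE[\Err(x^t)]+\frac{1506\,\sigma^2}{m_t}.
\]
Since $\Psi\le\Err$ and $1506\le4/\lambda$, Lemma~\ref{lem:recursion} applies. Round $t$ uses $nm_t$ gradient evaluations and at most $3n+2$ calls to $\Exp$ and $\Log$, and $n\le2\sqrt\kappa$.
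\end{proof}

\begin{remark}
When $\sigma=0$, the algorithm does not use $B$, and it can stop as soon as it observes $\|F(x^t)\|\le\epsilon$. The output then always meets this target. By Eq.~\eqref{eq:rate} and Markov's inequality, the expected number of rounds is at most $T_\epsilon+2/\beta$. The expected cost is thus $O(\kappa^{3/2}\log(2\ell\,d(x^0,x^\star)/\epsilon))$, with $\kappa^{3/2}$ in place of the $\kappa^2$ of RGD.
\end{remark}

\begin{remark}
Each player can run ARGD on its own manifold using only its own gradients. Beyond what RGD requires, the players need the logarithm map and one shared random number per round.
\end{remark}

\subsection{Implicit Riemannian Gradient Descent}
ARGD spends $\lceil\sqrt\kappa\rceil$ full minibatches per round. Algorithm~\ref{alg:IRGD} spends at most two, plus $O(\log(2\kappa))$ single evaluations. It repeatedly refines a guess of $\phi_\eta(x^t)$, in the spirit of the conceptual prox-method of~\citet{Nemirovski04}, and it uses accurate gradients only for the last few guesses. The update is a version of the composite step of~\citet{Martinez24}, which~\citet{Roux25} use for min-max problems. Its objective is continuous and coercive, so a minimizer exists. The minimization splits across players and needs no further gradient evaluations.

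\begin{algorithm}[ht]
\caption{Implicit Riemannian Gradient Descent (IRGD)}\label{alg:IRGD}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$, number of rounds $T$, $J=\lceil\log_4(384\kappa)\rceil$, and $m_t$ from Eq.~\eqref{eq:batch}.
\FOR{$t=0,\dots,T-1$}
\STATE $z_0\gets x^t$.
\FOR{$j=1,\dots,J$}
\STATE $g_j\gets$ mean of $\lceil2^{j-J}m_t\rceil$ gradient evaluations at $z_{j-1}$.
\STATE $u_j\in\argmin_{u\in T_{z_{j-1}}\MCal}\big\{\langle g_j,u\rangle+\ell\|u\|^2+\frac1{2\eta}d(x^t,\Exp_{z_{j-1}}(u))^2\big\}$ and $z_j\gets\Exp_{z_{j-1}}(u_j)$.
\ENDFOR
\STATE Independently draw $j\in\{1,\dots,J\}$ with probability $\pi_j\propto4^j$, and $U_t$ uniformly from $[\frac14,1]$.
\STATE $x^{t+1}\gets\Exp_{x^t}\big(U_t\Log_{x^t}(z_j)\big)$.
\ENDFOR
\STATE \textbf{Return:} $x^T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:implicit}
Consider one round of Algorithm~\ref{alg:IRGD}, with $x=x^t$, $\xi_j=\|g_j-F(z_{j-1})\|$ and $Z_j=d(z_j,\bar x)^2/\eta^2$. For each $1\le j\le J$, Eq.~\eqref{eq:hyp} holds for $y=z_j$ with $r=6\lambda Z_{j-1}+2\xi_j^2/\lambda$.
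\end{lemma}
\begin{proof}
Write $z=z_{j-1}$ and $\bar u=\Log_z(\bar x)$. Lemma~\ref{lem:pot} and the inequality $\xi_j\|u\|\le\frac\ell2\|u\|^2+\frac{\xi_j^2}{2\ell}$ give
\[
f_z(y)\le\langle g_j,u_j\rangle+\ell\|u_j\|^2+\frac{\xi_j^2}{2\ell},\qquad
\langle g_j,\bar u\rangle+\ell\|\bar u\|^2\le f_z(\bar x)+2\ell\|\bar u\|^2+\frac{\xi_j^2}{2\ell}.
\]
The objective at $u_j$ is no larger than at $\bar u$. Combining these three facts and multiplying by $2/\eta$, we obtain
\[
\frac{d(x,y)^2}{\eta^2}+\frac2\eta\big(f_z(y)-f_z(\bar x)\big)\le\frac{d(x,\bar x)^2}{\eta^2}+4\lambda Z_{j-1}+\frac{2\xi_j^2}\lambda .
\]
Join $x$ to $\phi_{7\eta/8}(x)$ by a minimizing geodesic in time $7\eta/8$, and then follow the flow to $\bar x$. Eq.~\eqref{eq:energy} gives $d(x,\bar x)^2/\eta^2\le a^2-\frac78D(x)$. Lemma~\ref{lem:circ}, applied to $c$, now yields
\[
A\le a^2-\tfrac78D(x)+900\sqrt\lambda\,\Lambda+6\lambda Z_{j-1}+\frac{2\xi_j^2}\lambda .
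\]
This implies Eq.~\eqref{eq:hyp}, because $900\sqrt\lambda\le\omega$ and $2\omega\le\frac78$.
\end{proof}

\begin{theorem}\label{thm:implicit}
Under Assumption~\ref{as:main}, the iterates of Algorithm~\ref{alg:IRGD} satisfy Eq.~\eqref{eq:rate}. For $0<\epsilon\le\ell B$ and $T=T_\epsilon$, the last iterate satisfies $\EE[\Err(x^T)]\le\epsilon^2$, and the number of gradient evaluations is
\[
O\left(\frac{\kappa^2\sigma^2}{\epsilon^2}+\kappa\log(2\kappa)\log\left(\frac{2\ell B}\epsilon\right)\right),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
Condition on $x=x^t$ and on the inner loop of round $t$. Let $\psi_j$ be the expectation of $\Psi(x^{t+1})$ over $U_t$ when the index $j$ is drawn. By Lemmas~\ref{lem:descent} and~\ref{lem:implicit},
\[
\psi_j+\tfrac1{16}Z_j\le\Psi(x)-2\beta\Err(x)+6\lambda Z_{j-1}+\tfrac2\lambda\xi_j^2 .
\]
Multiply by $\pi_j$ and sum over $j$. Since $\pi_{j+1}=4\pi_j$ and $24\lambda\le\frac1{16}$, the terms $Z_1,\dots,Z_{J-1}$ on the right are absorbed by those on the left. We have $\pi_j\le4^{j-J}$, and in particular $\pi_1\le1/(96\kappa)$. As $Z_0\le a^2\le\Err(x)$, it follows that $6\lambda\pi_1Z_0\le\beta\Err(x)$. Hence
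\[
\sum_j\pi_j\psi_j\le\Psi(x)-\beta\Err(x)+\frac2\lambda\sum_j4^{j-J}\xi_j^2 .
\]
The batch sizes give $\EE[\xi_j^2]\le2^{J-j}\sigma^2/m_t$, so the last term has expectation at most $4\sigma^2/(\lambda m_t)$. Thus Lemma~\ref{lem:recursion} applies. Round $t$ uses at most $J+2m_t$ evaluations, which gives the stated total.
\end{proof}

\begin{remark}
Theorem~\ref{thm:implicit} bounds the number of samples. Its subproblem may be nonconvex, and we make no claim about the time needed to solve it on a general manifold.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}
Following~\citet{Hamilton21}, we hide the minimizer of a squared distance on a large hyperbolic circle. On the hyperbolic plane itself this function is not globally smooth. We therefore flatten the metric far from the origin, so that Assumption~\ref{as:main} holds everywhere and queries need not be restricted.

\begin{theorem}\label{thm:lower}
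Let $\mu,\ell,\sigma,B>0$ with $\kappa=\ell/\mu\ge4$. There are a complete surface $\MCal$, a point $x^0\in\MCal$ and a finite family of one-player games with oracles satisfying Assumption~\ref{as:main} for which the following holds. If a possibly randomized algorithm makes at most $Q$ gradient evaluations and returns $\hat x$ with $\EE[d(\hat x,x^\star)^2]\le B^2/16$ for every game in the family, then
\[
Q\ge\frac{\kappa\sigma^2}{24\mu^2B^2}.
\]
\end{theorem}
\begin{proof}
Let $\rho=\kappa/2-1$. Choose a smooth function $k:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\rho]$ and $0$ on $[\rho+1,\infty)$. Give $\br^2$ the polar metric $dr^2+\psi(r)^2d\vartheta^2$, where $\psi''=k\psi$, $\psi(0)=0$ and $\psi'(0)=1$. This is a Hadamard surface with curvature $-k(r)$. Let $x^0$ be its origin. The ball of radius $\rho$ about $x^0$ is convex and isometric to a hyperbolic ball.

For $p$ in this ball, consider the loss $\frac\mu2d(\cdot,p)^2$. Its gradient is $F^p(x)=-\mu\Log_x(p)$ and its equilibrium is $p$. At distance $\tau$ from $p$, its Hessian has eigenvalues $\mu$ and $\mu\tau j'(\tau)/j(\tau)$. Here $j$ solves the scalar Jacobi equation along the unit-speed geodesic from $p$, with $j(0)=0$ and $j'(0)=1$. Since the curvature lies in $[-1,0]$, Hessian comparison gives
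\[
1\le\tau j'(\tau)/j(\tau)\le\tau\coth\tau\le1+\tau .
\]
For $\tau\ge2\rho+1$, the geodesic lies in the flat region. There $j$ is affine and $\tau j'-j$ is a nonnegative constant, so $\tau j'/j$ is nonincreasing. Both eigenvalues therefore lie in $[\mu,(2\rho+2)\mu]=[\mu,\ell]$ on all of $\MCal$, and the game is $\mu$-strongly monotone and $\ell$-smooth.

Let $p$ range over $P=\lfloor4\cosh(\rho/2)\rfloor$ equally spaced points on the circle of radius $\rho$. By hyperbolic trigonometry, two distinct such points satisfy
\[
\sinh\big(d(p,p')/2\big)\ge\sinh(\rho)\sin(\pi/P)\ge2\sinh(\rho)/P\ge\sinh(\rho/2),
\]
so $d(p,p')\ge\rho$. Moreover, $P\ge\max\{4,\exp(\rho/2)\}$, and hence $\log P\ge(\rho+1)/3=\kappa/6$.

Now multiply all distances by $B/\rho$ and define the losses with the new distance. The Hessian bounds are unchanged. The $P$ points are at distance $B$ from $x^0$ and at distance at least $B$ from each other. The oracle adds independent Gaussian noise with covariance $\frac{\sigma^2}2I$ in the tangent plane.

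On a Hadamard manifold, $\Log_x$ is $1$-Lipschitz. Thus $\|F^p(x)-F^{x^0}(x)\|\le\mu B$ for every $x$, and the Kullback--Leibler divergence between the answers of these two oracles is at most $\mu^2B^2/\sigma^2$. By the chain rule, the divergence between the two transcripts is at most $Q\mu^2B^2/\sigma^2$. The same bound then holds for the mutual information between a uniformly random $p$ and the transcript.

By Markov's inequality, $d(\hat x,p)<B/2$ with probability at least $\frac34$, and in that event $\hat x$ identifies $p$. Fano's inequality and $P\ge4$ give
\[
\frac{Q\mu^2B^2}{\sigma^2}\ge\tfrac34\log P-\log2\ge\tfrac14\log P\ge\frac\kappa{24}.\qedhere
\]
\end{proof}

\begin{remark}
Taking $B=4\epsilon/\sqrt{\mu\ell}$ shows that $\EE[\Err(\hat x)]\le\epsilon^2$ requires $\kappa^2\sigma^2/(384\epsilon^2)$ evaluations, which matches the noise term of Theorem~\ref{thm:implicit}. Similarly, the optimal noise term for $\EE[d(\hat x,x^\star)^2]\le\epsilon_d^2$ is $\Theta(\kappa\sigma^2/(\mu\epsilon_d)^2)$. In Euclidean space it is of order $\sigma^2/(\mu\epsilon_d)^2$~\citep[see, e.g.,][]{Gorbunov22}, so arbitrary curvature costs a factor of order $\kappa$. For the criterion $\EE\|F(\hat x)\|^2\le\epsilon^2$ alone, taking $B=4\epsilon/\mu$ gives only $\Omega(\kappa\sigma^2/\epsilon^2)$.
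\end{remark}

\section{Concluding Remarks}\label{sec:conclu}
Neither power of $\kappa$ in Eq.~\eqref{eq:old} is forced by geometry agnosticism. With explicit updates, the exponents $2$ and $6$ drop to $3/2$ and $5/2$. With implicit updates, the noise exponent drops to $2$, which is optimal for the criterion in Eq.~\eqref{eq:err}. Some gaps remain. We do not obtain an explicit method with linear dependence on $\kappa$, nor one with the optimal noise term. When only the gradient norm is measured, our results place the optimal noise exponent between $1$ and $2$ without determining it. Our absolute constants are very large, so the gains are asymptotic in $\kappa$. Finally, the analysis does not cover manifolds with boundary.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{Ambrosio08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
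\bibitem[Cai et~al.(2023)]{Cai23} Y.~Cai, M.~I. Jordan, T.~Lin, A.~Oikonomou, and E.~V. Vlatakis-Gkaragkounis. Last-iterate convergence of adaptive Riemannian gradient descent for equilibrium computation. arXiv:2306.16617, 2023.
\bibitem[Chen and Luo(2022)]{Chen22} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. arXiv:2208.05925, 2022.
\bibitem[Criscitiello(2026)]{Criscitiello26} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
\bibitem[Criscitiello and Boumal(2022)]{Criscitiello22} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{COLT}, 2022.
\bibitem[Gorbunov et~al.(2022)]{Gorbunov22} E.~Gorbunov, H.~Berard, G.~Gidel, and N.~Loizou. Stochastic extragradient: General analysis and improved rates. In \emph{AISTATS}, 2022.
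\bibitem[Halpern(1967)]{Halpern67} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.
\bibitem[Hamilton and Moitra(2021)]{Hamilton21} L.~Hamilton and A.~Moitra. A no-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.
\bibitem[Hu et~al.(2024)]{Hu24} Z.~Hu, G.~Wang, X.~Wang, A.~Wibisono, J.~Abernethy, and M.~Tao. Extragradient type methods for Riemannian variational inequality problems. In \emph{AISTATS}, 2024.
\bibitem[Ji et~al.(2026)]{Ji26} Y.~Ji, G.~Lan, and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
\bibitem[Jordan et~al.(2022)]{Jordan22} M.~I. Jordan, T.~Lin, and E.~V. Vlatakis-Gkaragkounis. First-order algorithms for min-max optimization in geodesic metric spaces. In \emph{NeurIPS}, 2022.
\bibitem[Mann(1953)]{Mann53} W.~R. Mann. Mean value methods in iteration. \emph{Proc. Amer. Math. Soc.}, 4:506--510, 1953.
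\bibitem[Mart\'inez-Rubio et~al.(2023)]{Martinez23} D.~Mart\'inez-Rubio, C.~Roux, C.~Criscitiello, and S.~Pokutta. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186, 2023.
\bibitem[Mart\'inez-Rubio et~al.(2024)]{Martinez24} D.~Mart\'inez-Rubio, C.~Roux, and S.~Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.
\bibitem[Nemirovski(2004)]{Nemirovski04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.
\bibitem[Nikaid\^o and Isoda(1955)]{Nikaido55} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. \emph{Pacific J. Math.}, 5:807--815, 1955.
\bibitem[Petersen(2016)]{Petersen16} P.~Petersen. \emph{Riemannian Geometry}. Springer, 3rd edition, 2016.
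\bibitem[Roux et~al.(2025)]{Roux25} C.~Roux, D.~Mart\'inez-Rubio, and S.~Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
\bibitem[Ryu et~al.(2019)]{Ryu19} E.~K. Ryu, K.~Yuan, and W.~Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.
\bibitem[Simpson-Porco and Bullo(2014)]{Simpson14} J.~W. Simpson-Porco and F.~Bullo. Contraction theory on Riemannian manifolds. \emph{Systems Control Lett.}, 65:74--80, 2014.
\bibitem[Wu et~al.(2026)]{Wu26} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
\bibitem[Yoon and Ryu(2021)]{Yoon21} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.
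\bibitem[Zhang et~al.(2020)]{Zhang20} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
\bibitem[Zhang et~al.(2019)]{Lookahead19} M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In \emph{NeurIPS}, 2019.
\bibitem[Zhang et~al.(2023)]{Zhang23} P.~Zhang, J.~Zhang, and S.~Sra. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. \emph{SIAM J. Optim.}, 2023.
\end{thebibliography}

\appendix
\section{Additional Related Work}
In Euclidean space, anchoring gives optimal rates for the gradient norm~\citep{Yoon21}, and recursive regularization makes the noise term for this criterion independent of $\kappa$ up to logarithms~\citep{Chen22,Ji26}. Theorem~\ref{thm:lower} shows that the latter result has no geometry-agnostic analogue.

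For geodesically convex minimization,~\citet{Criscitiello22} extended the obstruction of~\citet{Hamilton21} to exact oracles. Tight lower bounds for Lipschitz functions on hyperbolic space were recently proved by~\citet{Criscitiello26} and~\citet{Wu26}. As~\citet{Martinez24} point out, curvature can also force $\kappa$ itself to be large. Our bounds, like those of~\citet{Cai23}, are stated in terms of global constants $\mu$ and $\ell$, and they do not remove this indirect dependence.

\section{Additional Proofs}\label{app:proofs}
\paragraph{Proof of Lemma~\ref{lem:flow}} Smoothness of the game makes $F$ locally Lipschitz in charts, so the flow exists locally and is locally Lipschitz in time and space. Along a trajectory, $\|F\|$ changes at rate at most $\ell\|F\|$. Trajectories therefore have finite length on bounded time intervals, and completeness extends them to all of $\br$.

Let $x\ne y$ and $R(\tau)=d(\phi_\tau(x),\phi_\tau(y))>0$. Let $\gamma:[0,1]\to\MCal$ be a minimizing geodesic from $\phi_\tau(x)$ to $\phi_\tau(y)$. Take a smooth variation of $\gamma$ whose variation field equals $-F$ at both ends. Its endpoints agree with the two trajectories to first order, and its length bounds the distance between its endpoints from above. By the first variation formula, the upper right derivative of $R$ at $\tau$ is at most
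\[
-\frac{\langle\Gamma F(\gamma(1))-F(\gamma(0)),\dot\gamma(0)\rangle}{\|\dot\gamma\|}\le-\mu R(\tau).
\]
This argument does not need $\gamma$ to be unique, and it proves the upper bound on distances. The same argument for the flow of $+F$ shows that $\phi_{-\tau}$ is $\exp(\ell\tau)$-Lipschitz, which is the lower bound.

Applying the upper bound to $y=\phi_h(x)$, dividing by $h$ and letting $h\downarrow0$ gives the bound on $\|F\|$. The contraction $\phi_1$ has a unique fixed point $x^\star$, and $\|F(x^\star)\|\le\exp(-\mu)\|F(x^\star)\|$ forces $F(x^\star)=0$. Conversely, every zero of $F$ is fixed by $\phi_1$. \qed

\paragraph{Proof of Lemma~\ref{lem:push}} Suppose that a curve $\gamma$ and a real function $v$ are differentiable at $0$, with $v(0)=0$. Then $h\mapsto\phi_{v(h)}(\gamma(h))$ has velocity $\dot\gamma(0)-\dot v(0)F(\gamma(0))$ at $0$. This follows from the integral form of the flow equation in a chart and the continuity of $F$.

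The curve $\zeta'$ is Lipschitz. Fix an interior time $\tau$ at which $\zeta$, $\zeta'$, $\theta$ and $\theta'$ are differentiable, and define
\[
\gamma_1(h)=\phi_{\theta(\tau)-\theta(\tau+\alpha_1h)-\alpha_2h}\big(\zeta(\tau+\alpha_1h)\big),\qquad
\gamma_2(h)=\phi_{\theta'(\tau)-\theta'(\tau+\alpha_1h)-\alpha_2h}\big(\zeta'(\tau+\alpha_1h)\big).
\]
Their velocities at $0$ are $\alpha_1e_\zeta+\alpha_2F(\zeta)$ and $\alpha_1e_{\zeta'}+\alpha_2F(\zeta')$. The group property of the flow gives $\gamma_2=\phi_{\theta'(\tau)-\theta(\tau)}\circ\gamma_1$. By Lemma~\ref{lem:flow} and $\ell\eta=\lambda$,
\[
\exp(-\lambda)\,d(\gamma_1(h),\gamma_1(0))\le d(\gamma_2(h),\gamma_2(0))\le d(\gamma_1(h),\gamma_1(0)).
\]
Dividing by $h$ and letting $h\downarrow0$ proves the first claim. For Eq.~\eqref{eq:track}, take $\theta'\equiv\tau_1$ on $[\tau_0,\tau_1]$. Then $\zeta'$ joins $\phi_{\tau_1-\tau_0}(\zeta(\tau_0))$ to $\zeta(\tau_1)$ with speed at most $\|e_\zeta\|$. \qed

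\paragraph{Proof of Lemma~\ref{lem:geo}} The velocity $\dot\gamma$ is parallel along $\gamma$, so the Lipschitz bound follows from smoothness of the game. Expanding the square gives
\[
\delta_\gamma(\tau)=\|F(\gamma(0))\|^2+\|\dot\gamma\|^2+2\langle F(\gamma(\tau)),\dot\gamma(\tau)\rangle .
\]
Strong monotonicity on subsegments of $\gamma$ yields $\delta_\gamma(\tau')-\delta_\gamma(\tau)\ge2\mu(\tau'-\tau)\|\dot\gamma\|^2$ for $\tau\le\tau'$. Since $\delta_\gamma(0)=\|e_\gamma(0)\|^2$ and $2\mu\tau\le1$, we conclude that
\[
\delta_\gamma(\tau)\ge2\mu\tau\big(\|e_\gamma(0)\|^2+\|\dot\gamma\|^2\big)\ge\mu\tau\|e_\gamma(0)-\dot\gamma(0)\|^2=\mu\tau\|F(\gamma(0))\|^2 ,
\]
as claimed. \qed

\paragraph{Proof of Lemma~\ref{lem:pot}} Let $y=\Exp_z(u)$. The $i$-th component of $\grad f_z(y)$ is $F_i(y_i,z_{-i})$. Smoothness along the geodesic on which only player $i$ moves gives $\|\Gamma F_i(y_i,z_{-i})-F_i(z)\|\le\ell\|u_i\|$. Squaring and summing over the players, we obtain
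\[
\|\Gamma\grad f_z(\Exp_z(u))-F(z)\|\le\ell\|u\| .
\]
Integrating this bound along $\tau\mapsto\Exp_z(\tau u)$, with $f_z(z)=0$, proves the second inequality. For the first, take $u=\Log_z(y)$ and combine the bound with $\|\Gamma F(y)-F(z)\|\le\ell\|u\|$. \qed

\end{document}
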